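# On the Optimality of CMA-ES among Comparison-Based Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance matrix adaptation evolution strategy (CMA-ES) is a standard method for ill-conditioned black-box problems, and it sees the objective only through comparisons. Its cost as a function of the dimension $d$ and the condition number $\kappa$ has remained open. We analyze the non-elitist algorithm with a constant population size, both evolution paths, cumulative step-size adaptation, and the rank-one and rank-$\mu$ updates. The learning rates have their default orders in $d$, with sufficiently small constants. We prove that $O(d^2\log(2\kappa)+d\log(1/\varepsilon))$ evaluations reduce the error by a factor $\varepsilon$ on every strictly convex quadratic, and on every function that is well conditioned in an unknown Euclidean metric. We also prove a matching lower bound for all randomized comparison-based algorithms, valid once $\kappa$ and $1/\varepsilon$ exceed a fixed polynomial in $d$. In this range, CMA-ES is therefore minimax optimal up to a constant factor.

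## 1 Introduction

Comparison-based optimization is used when function values are unreliable or unavailable, as in policy search and learning from preferences. CMA-ES [11, 12] is its best-known method for continuous variables. It samples a few points from a Gaussian distribution, ranks them, and updates the mean, the step size and the covariance matrix. In experiments on ill-conditioned problems, it goes through an adaptation phase and then converges about as fast as on a perfectly conditioned problem.

Existing theory explains only part of this behavior. Evolution strategies without covariance adaptation converge linearly, at a rate that deteriorates with the conditioning [13, 15]. The analysis in [2] allows a changing covariance matrix, but requires its condition number to stay bounded. Rates independent of the conditioning are known for an idealized natural gradient method [1] and for a strategy that estimates curvature from function values [10]. For CMA-ES itself, a Markov chain approach [9, 7] gives linear convergence on ellipsoidal functions under conditions on the parameters; see also [8] on local minima. To our knowledge, this approach gives no explicit dependence of the rate or the adaptation time on $d$.

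Other comparison-based methods either pay a polynomial in $\kappa$ or $1/\varepsilon$ [14, 16], or use cutting planes and pay at least $d^2$ comparisons per digit of accuracy [19]. The general lower bound is $\Omega(d\log(1/\varepsilon))$ [17]. Two questions remain: *how many evaluations does CMA-ES need to overcome ill-conditioning?* and *can any comparison-based algorithm do better?*

We answer both. First, we show that CMA-ES needs $O(d^2\log(2\kappa)+d\log(1/\varepsilon))$ evaluations. Its evolution path is a moving average of past steps. A long path increases the determinant of the covariance matrix much faster than its trace, when both are measured in the metric of the objective. The inequality between arithmetic and geometric means limits how long this can last. A short path makes the step size decrease, and we show that the step size cannot become small unless the error does. Trace–determinant potentials come from the analysis of quasi-Newton methods [4].

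Then, we prove that $\Omega(d^2\log\kappa)$ comparisons are necessary. We hide a quadratic inside a narrow random valley, so that each linear measurement of it costs about $\log\kappa$ comparisons. We show that almost all of its coefficients must be measured. The smallest eigenvalue of a Wishart matrix was used in [3] to obtain lower bounds for matrix–vector queries. Our argument handles arbitrary linear measurements. The recent lower bounds for exact function values in [20] concern Lipschitz convex functions rather than quadratics.

## 2 Setups

**Assumptions on the problem class.** The objective $f:\mathbb R^d\to\mathbb R$ is differentiable. For some $L\ge1$ and an unknown matrix $H\succ0$, it satisfies
$$\tfrac12\|y-x\|_H^2\le f(y)-f(x)-\nabla f(x)^\top(y-x)\le\tfrac L2\|y-x\|_H^2\quad\text{for all }x,y,\tag{1}$$
where $\|v\|_H^2=v^\top Hv$. Every strictly convex quadratic satisfies (1) with $L=1$. We write $\kappa$ for the condition number of $H$, $x^*$ for the minimizer, $f^*=f(x^*)$, and $|\cdot|$ for the Euclidean norm.

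**Comparison oracle.** A query is a pair $(x,y)$, and the answer is the sign of $f(x)-f(y)$. Algorithms may be adaptive and randomized. Applying a strictly increasing map to $f$ does not change their iterates.

## 3 CMA-ES and its convergence rate

### 3.1 The algorithm and main result

Fix a population size $\lambda\ge2$ and weights $w_1\ge\dots\ge w_\lambda\ge0$ with $\sum_iw_i=1$ and $w_1>w_\lambda$. Let $\chi=\mathbb E|\mathcal N(0,I_d)|$ and $\nu^2=a(2-a)/\sum_iw_i^2$.

> **Algorithm 1** CMA-ES
>
> **Input:** $x_0$, $\sigma_0>0$, and learning rates $a,\eta,c_1,c_\mu$. Set $C_0=I$ and $s_0=e_0=0$.
>
> For $t=0,1,\dots$:
> 1. Sample $\lambda$ independent standard Gaussian vectors. Label them $z_{t,1},\dots,z_{t,\lambda}$ in increasing order of $f(x_t+\sigma_tC_t^{1/2}z)$.
> 2. $\bar z_t\leftarrow\sum_iw_iz_{t,i}$ and $x_{t+1}\leftarrow x_t+\sigma_tC_t^{1/2}\bar z_t$.
> 3. $s_{t+1}\leftarrow(1-a)s_t+\bar z_t$ and $e_{t+1}\leftarrow(1-a)e_t+C_t^{1/2}\bar z_t$.
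> 4. $\sigma_{t+1}\leftarrow\sigma_t\exp\big(\eta(\nu|s_{t+1}|/\chi-1)\big)$.
> 5. $C_{t+1}\leftarrow(1-c_1-c_\mu)C_t+c_1\nu^2e_{t+1}e_{t+1}^\top+c_\mu\sum_iw_iC_t^{1/2}z_{t,i}z_{t,i}^\top C_t^{1/2}$.

This is the formulation in [9], with paths $p^\sigma=\nu s$ and $p^c=\nu e$, cumulation rates $c_\sigma=c_c=a$, and damping $d_\sigma=a/\eta$. The covariance matrix is never projected or clipped.

**Theorem 1** (Proof in Appendix A.5). *Fix $L$, $\lambda$ and $w$. There are positive constants $\eta_1,c_0,\Lambda$ and an integer $K$ with the following property. For any $d\ge1$, set $n=Kd$ and*
$$a=\frac1n,\qquad\eta=\frac{\eta_1}{n\sqrt K},\qquad c_1=\frac{c_0}{n^2},\qquad0\le c_\mu\le\frac{c_1}K.$$
*Let $f$ satisfy (1), let $x_0\ne x^*$, and put $B=1+\log\kappa+\big|\log(\sigma_0/|x_0-x^*|)\big|$. For every multiple $t$ of $n$, the inequality*
$$\log\frac{f(x_t)-f^*}{f(x_0)-f^*}\le-\eta t+\Lambda dB$$
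*holds in expectation, and also with probability at least $0.9$. Thus $O(d^2B+d\log(1/\varepsilon))$ evaluations reduce the error by a factor $\varepsilon$ with probability at least $0.9$.*

**Remark 1.** We have $c_\sigma,c_c=\Theta(1/d)$, $d_\sigma=\Theta(1)$ and $c_1=\Theta(1/d^2)$, and $c_\mu=\Theta(1/d^2)$ is allowed. These are the default orders for a fixed population size [12]. No parameter depends on $H$, $\kappa$ or $\varepsilon$.

### 3.2 Analysis on the evolution paths

Define $\|v\|_t=|C_t^{-1/2}v|$, its dual norm $\|g\|_t^*=|C_t^{1/2}g|$, and
$$T_t=\operatorname{tr}(HC_t),\qquad\tau_t=\sigma_t^2T_t,\qquad u_t=\sigma_t\|\nabla f(x_t)\|_t^*/\tau_t .$$
A large $u_t$ means that the step size is too small. We need a more stable version of this quantity. For an affine function $\varphi\le f$, put
$$b_t(\varphi)=\frac{f(x_t)-\varphi(x_t)}{\tau_t},\qquad\ell_t(\varphi)=\frac{\sigma_t\|\nabla\varphi\|_t^*}{\tau_t},\qquad G_j=1+\inf_{\varphi\le f}\Big(\frac{b_{jn}(\varphi)}n+\ell_{jn}(\varphi)\Big).$$

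We choose $\eta_1$ large, then $K$ large, then $c_0$ small. The constants in $\lesssim$ depend only on $L,\lambda,w$. In Lemma 3 and Appendices A.4–A.5, they may also depend on $\eta_1$. They never depend on $K$ or $c_0$.

The first lemma compares the two paths.

**Lemma 1** (Proof in Appendix A.2). *For all $t$, $\ \mathbb E|s_{t+1}|^2\lesssim\mathbb E\|e_{t+1}\|_t^2+c_0^2n^2$.*

The second excludes premature convergence, whatever the shape of $C_t$.

**Lemma 2** (Proof in Appendix A.3). *For all $j$, $\ \mathbb EG_j^4\lesssim1+2^{-j}G_0^4$.*

The third bounds the effect of the path on the trace. Let $J_0=\lceil4\log_2G_0\rceil$ and $\mathcal S_J=\sum_{t<Jn}\mathbb E|s_{t+1}|^2$.

**Lemma 3** (Proof in Appendix A.4). *For every $\rho\in(0,1)$ there is a constant $A_\rho$ such that, for $K$ large enough and $c_0$ small enough,*
$$\sum_{t<Jn}\mathbb E\frac{\|e_t\|_H^2}{T_t}\lesssim n^3(J_0+1)+\rho n^2J+\frac{A_\rho}n\mathcal S_J .$$

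*Sketch of the proof of Theorem 1.* The potential $\Psi_t=d\log(T_t/d)-\log\det(HC_t)$ is nonnegative and starts at no more than $d\log\kappa$. To first order, the rank-one update changes it in proportion to $d\|e\|_H^2/T_t-\|e\|_t^2$. Lemmas 1 and 3 then force the average of $|s_t|^2$ to be much smaller than $nd$, apart from an initial cost. So $\log\sigma_t$ decreases at a rate close to $\eta$. Lemma 2 transfers this decrease to the error.

## 4 Lower bound for comparison-based algorithms

Let $\mathcal Q(d,\kappa)$ consist of the strictly convex quadratics with condition number at most $\kappa$ and $1/\kappa\le|x^*|\le\kappa$.

**Theorem 2** (Proof in Appendix B.3). *There is an absolute constant $A_0$ such that the following holds for $d\ge8$, $\kappa\ge d^{A_0}$ and $\varepsilon\le d^{-A_0}$. Suppose that an algorithm makes at most $N$ comparisons and, for each $f\in\mathcal Q(d,\kappa)$, returns with probability at least $1/2$ a point $\hat x$ with $f(\hat x)-f^*\le\varepsilon(f(0)-f^*)$. Then*
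$$N=\Omega\big(d^2\log\kappa+d\log(1/\varepsilon)\big).$$

An iteration of Algorithm 1 uses a constant number of comparisons. With $x_0=0$ and $\sigma_0=1$, we have $B=O(\log\kappa)$ on this class.

**Corollary 1.** *In the range of Theorem 2, the minimax comparison complexity of $\mathcal Q(d,\kappa)$ is $\Theta(d^2\log\kappa+d\log(1/\varepsilon))$, and CMA-ES attains it.*

To describe the hard instance, let $k=\lfloor d/2\rfloor$ and $p=d-k$, and write $x=(x',x'')\in\mathbb R^k\times\mathbb R^p$. Set
$$f(x)=\tfrac12|Dx|^2+\delta\big(\tfrac12x''^\top Sx''-\beta^\top x''\big),\qquad\delta=\kappa^{-1/2}.\tag{2}$$
Here $D\in\mathbb R^{k\times d}$ and $\beta\in\mathbb R^p$ are standard Gaussian, $S$ has density proportional to $e^{-\operatorname{tr}S}$ on the positive semidefinite cone, and the three are independent. A *measurement* returns the exact value of a chosen linear functional of $S$. Put $R=d^5$ and $m=p(p+1)/2-2\ge d^2/8$.

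**Lemma 4** (Proof in Appendix B.1). *For any deterministic algorithm with at most $N$ comparisons, there is a simulator that knows $(D,\beta)$ and makes at most $m$ adaptive measurements, such that*
$$\Pr(\operatorname{tr}S\le R\text{ and their outputs differ})\le6^N\,d^{O(d^2)}\,\delta^{m/4}.$$

**Lemma 5** (Proof in Appendix B.2). *Let $v$ be computed from $(D,\beta)$ and at most $m$ adaptive measurements. If $\alpha<1/(136pR)$, then for every finite $R'$,*
$$\Pr\big(\operatorname{tr}S\le R,\ |Sv-\beta|\le\alpha,\ |v|\le R'\big)<1/4 .$$

**Remark 2.** With exact function values, interpolation recovers a quadratic from $O(d^2)$ evaluations. The factor $\log\kappa$ is therefore a cost of having only comparisons.

## 5 Conclusion and discussion

We determined the comparison complexity of ill-conditioned quadratic minimization and showed that CMA-ES attains it.

The results have three limitations: 1) the learning-rate constants are small and depend on $L$, so the numerical defaults are not covered, and neither are negative weights or the path-stalling safeguard in [12]; 2) we bound the optimization error, but do not prove that $C_t$ approaches a multiple of $H^{-1}$; 3) the lower bound requires $\kappa$ and $1/\varepsilon$ to be at least polynomial in $d$.

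## A Supplemental materials for Section 3

### A.1 Elementary bounds

Let $\mathcal F_t$ contain the randomness before iteration $t$, and let $\mathbb E_t$ be the corresponding conditional expectation. We call $I_j=\{jn,\dots,(j+1)n-1\}$ a block. Put $c=c_1+c_\mu$. We may assume $n\ge4$, $\eta n\le0.1$ and $cn\le0.01$.

Write $C_{t+1}=(1-c)(C_t+R_t)$, where
$$R_t=\gamma e_{t+1}e_{t+1}^\top+\gamma'\sum_iw_iC_t^{1/2}z_{t,i}z_{t,i}^\top C_t^{1/2},\qquad\gamma\asymp c_0/n^3,\quad\gamma'\le\gamma n/K .$$
Let $\delta_t=\operatorname{tr}(C_t^{-1}R_t)$ and $\Theta_j=\exp\sum_{t\in I_j}\delta_t$. Since $\nu\asymp n^{-1/2}$ and $\chi\asymp\sqrt d$,
$$(1-c)C_t\preceq C_{t+1}\preceq e^{\delta_t}C_t,\qquad\log(\sigma_{t+1}/\sigma_t)+\eta\asymp\eta_1|s_{t+1}|/n^2.\tag{3}$$
In particular, $\sigma_te^{\eta t}$ and $\tau_te^{2(\eta+c)t}$ are nondecreasing. This gives the following fact.

**(M)** If $0\le t-r\le2n$, the sequences $\sigma_i/\sigma_t$ and $\tau_i/\tau_t$, for $r\le i\le t$, have supremum and total variation $\lesssim1$.

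**The covariance path.** Let $\hat e$ be the unit vector along $C_t^{-1/2}e_t$, or any fixed unit vector if $e_t=0$. Put
$$W_t=\sum_i\big(4(\hat e^\top z_{t,i})^2+2|z_{t,i}|^2/d\big),\qquad Z_{t+1}=(1-a)Z_t+aW_t,\quad Z_0=0 .$$
Expand $\|e_{t+1}\|_t^2$ and bound the cross term by $\frac a2\|e_t\|_t^2+2n(\hat e^\top\bar z_t)^2$. This gives
$$\|e_{t+1}\|_{t+1}^2\le\frac{\|e_{t+1}\|_t^2}{1-c}\le(1-a)\|e_t\|_t^2+nW_t .$$
By induction,
$$\|e_t\|_t^2\le n^2Z_t,\qquad\|e_{t+1}\|_t^2\le n^2Z_{t+1},\qquad\delta_t\lesssim c_0a(Z_{t+1}+W_t).\tag{4}$$

Given $\mathcal F_t$, the variable $W_t$ is a nonnegative quadratic form in the unsorted Gaussian samples, with mean $6\lambda$. Hence $\mathbb E_te^{\theta W_t}\le2$ for $\theta=1/(16\lambda)$. Put $Z_j^*=Z_{jn}+a\sum_{t\in I_j}W_t$, which bounds $Z_t$ for $jn\le t\le(j+1)n$. By Jensen's inequality and (4), for $r\le t$,
$$\mathbb E_re^{\theta Z_t}\le2e^{\theta(1-a)^{t-r}Z_r},\qquad\mathbb E_{jn}e^{\theta Z_j^*}\le2e^{\theta Z_{jn}},\qquad\log\Theta_j\lesssim c_0Z_j^*.\tag{5}$$
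So any prescribed moment of $\Theta_j$ is bounded when $c_0$ is small enough.

**The step-size path.** Let $\omega_j\sqrt n$ be the operator norm of the $d\times\lambda n$ matrix of all samples in block $j$. The Gaussian operator norm bound [6] gives $\Pr(\omega_j>2\sqrt\lambda+v)\le e^{-nv^2/2}$. Put $\bar\omega=2\sqrt\lambda+1$. Whatever the rankings and the coefficients $\alpha_t$,
$$\Big|\sum_{t\in I_j}\alpha_t\bar z_t\Big|\le\omega_j\Big(n\sum_t\alpha_t^2\Big)^{1/2}.\tag{6}$$
Let $m_j=\max\{|s_t|/n:jn\le t\le(j+1)n\}$. By (6), $m_j\le\sum_{k\le j}e^{1-(j-k)}\omega_k$. Thus every fixed exponential moment of $m_j$ is uniformly bounded.

### A.2 Proof of Lemma 1 and properties of the paths

Let $O_t=C_{t+1}^{-1/2}C_t^{1/2}$. We first show that
$$\|O_t\|_{\rm op}\le1+c,\qquad\|O_t-I\|_{\rm op}\le\delta_t+c.\tag{7}$$
Put $P=(C_t+R_t)^{1/2}$ and $Q=C_t^{1/2}$. Then $\|P^{-1}Q\|_{\rm op}\le1$ and $P(P-Q)+(P-Q)Q=R_t$.

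Use an eigenbasis of $P$ on the left and one of $Q$ on the right, with eigenvalues $p_i$ and $q_k$. The entries of $I-P^{-1}Q$ are $(R_t)_{ik}/(p_i(p_i+q_k))$. In absolute value, they are at most the entries of $P^{-1}R_tQ^{-1}$. Therefore
$$\|I-P^{-1}Q\|_F\le\|Q^{-1}R_tQ^{-1}\|_F\le\delta_t .$$
Since $O_t=(1-c)^{-1/2}P^{-1}Q$, (7) follows.

*Proof of Lemma 1.* Let $\Delta_t=C_t^{-1/2}e_t-s_t$. Then
$$C_t^{-1/2}e_{t+1}=s_{t+1}+(1-a)\Delta_t,\qquad\Delta_{t+1}=(1-a)O_t\Delta_t+(O_t-I)s_{t+1}.$$
We have $\|\delta_t+c\|_{L^4}\lesssim c_0/n$ and $\|s_{t+1}\|_{L^4}\lesssim n$. So (7) gives $\|\Delta_{t+1}\|_{L^2}\le(1-a/2)\|\Delta_t\|_{L^2}+O(c_0)$. Hence $\|\Delta_t\|_{L^2}\lesssim c_0n$, and the first identity proves the lemma. ∎

**Lemma 6.** *(a) If $jn\le r\le t\le(j+1)n$, then $\|x_t-x_r\|_r\lesssim n\sigma_tm_j\Theta_j$. The same holds across two consecutive blocks, with $m_{j-1}+m_j$ and $\Theta_{j-1}\Theta_j$.*

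*(b) Fix $\rho>0$ and let $n$ be large enough. If $m_j\ge\rho$ and $\omega_j\le\bar\omega$, then $|s_{t+1}|\ge\rho n/2$ for $\gtrsim_\rho n$ times $t\in I_j$.*

*Proof.* The path recursion gives
$$s_t-s_r=\sum_{i=r}^{t-1}\bar z_i-a\sum_{i=r}^{t-1}s_i.\tag{8}$$

(a) By (8), all partial sums of $\bar z_i$ in the block have norm at most $3nm_j$. Write $C_r^{-1/2}(x_t-x_r)=\sum_i\sigma_iP_i\bar z_i$, where $P_i=C_r^{-1/2}C_i^{1/2}$. We have $\|P_i\|_{\rm op}\le\Theta_j^{1/2}$ and $P_i=P_{i+1}O_i$. By (7) and (M), the sequence $\sigma_iP_i$ has supremum and total variation $\lesssim\sigma_t\Theta_j^{1/2}(1+\log\Theta_j)\lesssim\sigma_t\Theta_j$. Summation by parts proves the claim. The proof for two blocks is identical.

(b) By (6) and (8), the path moves by at most $\bar\omega\sqrt{nk}+km_j$ in $k$ steps. This is at most $nm_j/2$ if $k\le n\min\{1/4,\rho^2/(16\bar\omega^2)\}$. Apply this around a time at which $|s_t|=nm_j$. ∎

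### A.3 Proof of Lemma 2

Let $Y_t=(f(x_t)-f(x_{t+1}))/\tau_t$. By convexity, $f(x_{t+1})$ is at most the weighted average of the sorted sample values. That average can only increase if we reorder the samples by their inner product with $C_t^{1/2}\nabla f(x_t)$. Using (1), we obtain
$$\mathbb E_tY_t\ge c_wu_t-L\lambda/2,\qquad(\mathbb E_t|Y_t|^{16})^{1/16}\lesssim1+u_t.\tag{9}$$
Here $c_w=-\sum_iw_i\mathbb EN_{(i)}$, where $N_{(1)}\le\dots\le N_{(\lambda)}$ are standard normal order statistics. It is positive because the weights are nonincreasing and not all equal.

For an affine $\varphi\le f$, the function $f-\varphi$ is nonnegative and satisfies (1). Hence $\|\nabla f-\nabla\varphi\|_{H^{-1}}^2\le2L(f-\varphi)$. Since $\|g\|_t^*\le\sqrt{T_t}\|g\|_{H^{-1}}$,
$$\sigma_t\|\nabla f(x_t)-\nabla\varphi\|_t^*/\tau_t\le\sqrt{2Lb_t(\varphi)}.\tag{10}$$

We now condition on $\mathcal F_{jn}$ and write $[\![X]\!]=(\mathbb E_{jn}|X|^{16})^{1/16}$. Put $G=G_j$ and $\Gamma=[\![\Theta_j]\!]$. For small $c_0$, (5) gives $1\le\Gamma\le2e^{\theta Z_{jn}/32}$.

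Fix an $\mathcal F_{jn}$-measurable affine $\varphi_j\le f$ with $b_{jn}/n+\ell_{jn}\le G$. The added 1 in the definition of $G_j$ lets us choose it among the tangent planes at rational points.

**Lemma 7.** *Let $r$ be a stopping time with values in $I_j\cup\{\infty\}$. On $\{r<\infty\}$, let $\varphi\le f$ be an $\mathcal F_r$-measurable affine function with $b_r/n+\ell_r\le g\le G$. There is a random $M\ge1$ with $[\![M]\!]\lesssim\sqrt{G\Gamma}$ such that, for $r\le t\le(j+1)n$,*
$$\frac{b_t}n+\ell_t+\frac1n\sum_{i=r}^{t-1}\frac{\tau_i}{\tau_t}u_i\lesssim g\,\Theta_j\frac{\sigma_r}{\sigma_t}+M.\tag{11}$$

*Proof.* Let $\xi_i=\big((f-\varphi)(x_{i+1})-(f-\varphi)(x_i)\big)/\tau_i$ for $i\ge r$, and set $\xi_i=b_i=0$ for $i<r$. Then
$$b_t=\frac{\tau_r}{\tau_t}b_r+\sum_{i=r}^{t-1}\frac{\tau_i}{\tau_t}\xi_i .$$
For $i\ge r$, (9) gives $\mathbb E_i\xi_i\le-c_wu_i+O(1+\ell_i)$. By (10), the conditional $L^{16}$ norm of $\xi_i$ is $\lesssim1+\sqrt{b_i}$.

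Put $M=1+n^{-1}\max_t|\sum_{i<t}(\xi_i-\mathbb E_i\xi_i)|$. By (M) and summation by parts, the martingale part contributes $O(nM)$ to $b_t$. By (3) and (M), both $(\tau_r/\tau_t)b_r/n$ and $(\tau_i/\tau_t)\ell_i$, for $r\le i\le t$, are $\lesssim g\Theta_j\sigma_r/\sigma_t$. This proves (11).

Burkholder's inequality [5], with Minkowski's inequality, bounds the squared $L^{16}$ norm of a martingale maximum by a constant times the sum of the squared $L^{16}$ norms of its increments. These norms are finite by induction. Using (11),
$$[\![M]\!]^2\lesssim1+n^{-1}\max_i[\![b_i]\!]\lesssim G\Gamma+[\![M]\!].$$
This gives the bound on $M$. ∎

*Proof of Lemma 2.* We claim that
$$(\mathbb E_{jn}G_{j+1}^8)^{1/8}\le\big(G/10+O(1)\big)e^{\theta Z_{jn}/16}.\tag{12}$$
Apply Lemma 7 with $r=jn$ and $\varphi_j$, and call the resulting variable $M_1$. It gives
$$[\![G_{j+1}]\!]\lesssim Ge^{\theta Z_{jn}/32}.\tag{13}$$
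This proves (12) if $Z_{jn}$ exceeds a large constant $Z^\circ$. It also proves (12) if $G$ is at most a constant $G^\circ$, to be chosen below. So assume $Z_{jn}\le Z^\circ$ and $G>G^\circ$. Then $\Gamma\lesssim1$.

Take small constants $0<\vartheta'\le\vartheta$. Apply Lemma 7 to the tangent plane at the first $r\in I_j$ with $u_r\le\vartheta G$, and call the resulting variable $M_2$. Also put
$$M_3=n^{-1}\max_{t\le(j+1)n}\Big|\sum_{i=jn}^{t-1}(Y_i-\mathbb E_iY_i)\Big|.$$
Equations (10) and (11), applied to $\varphi_j$, give $[\![u_i]\!]\lesssim G+\sqrt{nG}$. By (9) and Burkholder's inequality, $[\![M_3]\!]\lesssim G/\sqrt n+\sqrt G$. Hence the event
$$\mathcal E=\{\Theta_j\le2,\ \omega_j\le\bar\omega,\ \max(M_1,M_2,M_3)\le\vartheta'G\}$$
has conditional probability at least $1-\vartheta$ if $G^\circ$ and $K$ are large and $c_0$ is small. On $\mathcal E$, we distinguish three cases.

*Case 1: $u_r\le\vartheta G$ for some $r\in I_j$.* Then (11) for the tangent plane gives $G_{j+1}\lesssim\vartheta G$.

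*Case 2: $\sigma_{(j+1)n}\ge\sigma_{jn}/\vartheta$.* Then (11) for $\varphi_j$ gives $G_{j+1}\lesssim\vartheta G$.

*Case 3: neither holds.* We show that this is impossible. In this case, $\sigma_t$ and $\tau_t$ vary over the block by factors bounded in terms of $\vartheta$. By (11), $\sum_{i\in I_j}u_i\lesssim_\vartheta nG$. So some $r$ in the first half of the block has $u_r\lesssim_\vartheta G$.

Let $t=(j+1)n$. Every $u_i$ in the block exceeds $\vartheta G$. By (9), (M) and summation by parts,
$$f(x_r)-f(x_t)\ge\sum_{i=r}^{t-1}\tau_i(c_w\vartheta G-L\lambda/2)-O(n\tau_tM_3)\gtrsim_\vartheta nG\tau_r,$$
provided that $\vartheta'$ is small and $G^\circ$ is large in terms of $\vartheta$. On the other hand, convexity and Lemma 6(a) give
$$f(x_r)-f(x_t)\le\|\nabla f(x_r)\|_r^*\,\|x_t-x_r\|_r\lesssim_\vartheta nG\tau_rm_j .$$
Thus $m_j\gtrsim_\vartheta1$, and Lemma 6(b) gives $\sum_{i\in I_j}|s_{i+1}|\gtrsim_\vartheta n^2$. None of these constants depends on $\eta_1$. By (3), $\log(\sigma_t/\sigma_{jn})+0.1\gtrsim_\vartheta\eta_1$. For large $\eta_1$, this puts us in Case 2, a contradiction.

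Using (13) and Hölder's inequality outside $\mathcal E$, the left side of (12) is $\lesssim(\vartheta+\vartheta^{1/16})G$. A small $\vartheta$ proves (12). We fix $\vartheta$ first, and then $\vartheta'$, $G^\circ$ and $\eta_1$.

Finally, let $V_j=G_j^4e^{\theta Z_{jn}/2}$. We have $(1-a)^n\le1/e$ and $\frac14+\frac1{2e}<\frac12$. So (5), (12) and the Cauchy–Schwarz inequality give $\mathbb EV_{j+1}\le\frac12\mathbb EV_j+O(1)$. Hence
$$\mathbb EV_j\lesssim1+2^{-j}G_0^4,\tag{14}$$
which implies the lemma. ∎

### A.4 Proof of Lemma 3

Define
$$U_k=\frac1n\sum_{t\in I_k}u_t,\qquad\tilde m_k=m_{k-1}+m_k,\qquad\Pi_k=\Theta_{k-1}\Theta_ke^{\tilde m_k}.$$
Below, $A$ is a constant exponent that may change between lines. For small $c_0$, every moment of $\Pi_k$ that we use is bounded.

By (3), the quantities $\sigma_t$, $T_t$ and $\|\cdot\|_t$ vary over blocks $k-1$ and $k$ by factors $\lesssim\Pi_k^A$. For $r\le i$ in these blocks, (1) and Lemma 6(a) give
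$$\|x_i-x_r\|_H^2\le(\nabla f(x_i)-\nabla f(x_r))^\top(x_i-x_r)\lesssim\Pi_k^A\,n\tau_r\,\tilde m_k(u_r+u_i).\tag{15}$$

Let $t_k$ minimize $u_t$ over $I_k$, so that $u_{t_k}\le U_k$. Fix $t\in I_j$ with $j>J_0$. Put $t_k'=t_k$ for $k<j$ and $t_j'=t$. We cut the path at these times:
$$e_t=(1-a)^{t-t_{J_0}}e_{t_{J_0}}+\sum_{k=J_0+1}^jv_k,\qquad v_k=\sum_{i=t_{k-1}}^{t_k'-1}\alpha_i(x_{i+1}-x_i),\qquad\alpha_i=\frac{(1-a)^{t-1-i}}{\sigma_i}.$$

Consider the $k$-th piece and put $r=t_{k-1}$. By (3),
$$\alpha_i\lesssim e^{-(j-k)}/\sigma_r,\qquad|\alpha_i-\alpha_{i-1}|\lesssim a(1+\tilde m_k)e^{-(j-k)}/\sigma_r .$$
Sum by parts with $x_r$ as the reference point, and apply (15) and the Cauchy–Schwarz inequality. This gives
$$\|v_k\|_H^2\lesssim e^{-2(j-k)}\,\Pi_k^A\,nT_r\,\tilde m_k(U_{k-1}+U_k+u_{t_k'}).$$

We also have $T_r\lesssim e^{(j-k)/2}T_t$ and $\|\sum_kv_k\|_H^2\lesssim\sum_ke^{(j-k)/2}\|v_k\|_H^2$. For the initial term and for the blocks $j\le J_0$, we use $\|e_i\|_H^2/T_i\le\|e_i\|_i^2\le n^2Z_i$. Summing over $t$,
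$$\sum_{t<Jn}\mathbb E\frac{\|e_t\|_H^2}{T_t}\lesssim n^3(J_0+1)+n^2\sum_{J_0<k<J}\mathbb E[X_k\tilde m_k],\qquad X_k=\Pi_k^A(U_{k-1}+U_k).\tag{16}$$

By (11), $U_k\lesssim(\tau_{(k+1)n}/\tau_{kn})(G_k\Theta_k+M_1)$, with $M_1$ taken in block $k$. The fourth moment of the last factor is $\lesssim\mathbb EV_k$, which is bounded for $k\ge J_0$ by (14). By Hölder's inequality, both $X_k$ and $X_k\tilde m_k$ are bounded in $L^2$. Therefore
$$\mathbb E[X_k\tilde m_k]\lesssim\rho+\sqrt{\Pr(\tilde m_k>2\rho)}\lesssim\rho+\rho^{-1}\Pr(\tilde m_k>2\rho).$$
Lemma 6(b) and Markov's inequality give
$$\Pr(m_k>\rho)\le e^{-n/2}+O_\rho(n^{-3})\sum_{t\in I_k}\mathbb E|s_{t+1}|^2 .$$
Substitute these two bounds into (16), and take $K$ large enough that $e^{-n/2}\le\rho^2$. ∎

### A.5 Proof of Theorem 1

The potential $\Psi_t=d\log(T_t/d)-\log\det(HC_t)$ is nonnegative and invariant under scaling of $C_t$. Thus
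$$\Psi_{t+1}-\Psi_t\le d\,\frac{\operatorname{tr}(HR_t)}{T_t}-\log\big(1+\gamma\|e_{t+1}\|_t^2\big).$$
By the definition of $R_t$ and $n\ge K$,
$$\mathbb E\frac{\operatorname{tr}(HR_t)}{T_t}\lesssim\gamma\Big(\mathbb E\frac{\|e_t\|_H^2}{T_t}+\frac nK\Big).$$
Also, $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and $\gamma\,\mathbb E\|e_{t+1}\|_t^4\lesssim c_0n$ by (4).

Sum over $t<Jn$ and apply Lemmas 1 and 3. We obtain
$$\mathcal S_J\lesssim\frac{\Psi_0}\gamma+dn^3(J_0+1)+\Big(\rho+\frac1K+c_0+c_0^2K\Big)dn^2J+\frac{A_\rho}K\mathcal S_J .$$
Given $\rho$, choose $K\ge1/\rho$ large enough to absorb the last term. Then choose $c_0$ with $c_0+c_0^2K\le\rho$.

We have $\Psi_0\le d\log\kappa$. We also have $G_0\le1+u_0\le1+L|x_0-x^*|/\sigma_0$, so $J_0+1\lesssim B$. Hence
$$\mathcal S_J\lesssim\rho\,dn^2J+dn^3B/c_0 .$$
Let $t=Jn$. Since $\nu|s|/\chi\lesssim\sqrt\rho+|s|^2/(nd\sqrt\rho)$,
$$\mathbb E\sum_{i<t}\frac{\nu|s_{i+1}|}\chi\lesssim\sqrt\rho\,t+\frac{n^2B}{c_0\sqrt\rho}.\tag{17}$$

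It remains to bound $F_t=f(x_t)-f^*$. From $\varphi_J(x^*)\le f^*$ and $\|x_t-x^*\|_H^2\le2F_t$, we get $F_t\le n\tau_tG_J+\|\nabla\varphi_J\|_{H^{-1}}\sqrt{2F_t}$. Consequently,
$$F_t\le2n\tau_tG_J+2\|\nabla\varphi_J\|_{H^{-1}}^2\le\frac{4nG_J^2\sigma_t^2T_t^2}{\lambda_{\min}(HC_t)}.$$
By (3), $T_t\le T_0\prod_{j<J}\Theta_j$ and $\lambda_{\min}(HC_t)\ge e^{-2ct}\lambda_{\min}(H)$. By (1), $\sigma_0^2T_0^2/\lambda_{\min}(H)\le2d^2e^{2B}F_0$.

Therefore $\log(F_t/F_0)\le-2\eta t+\Xi$, where
$$\Xi=2\eta\sum_{i<t}\frac{\nu|s_{i+1}|}\chi+2\sum_{j<J}\log\Theta_j+2ct+2\log G_J+\log(8nd^2)+2B\ \ge0 .$$
By (5), the second and third terms have expectation $\lesssim c_0J\lesssim c_0\sqrt K\,\eta t$. Take $\rho$ small, then $K$ as above, then $c_0$ small. Now (17) and Lemma 2 give
$$\mathbb E\Xi\le(\eta t+\Lambda dB)/10$$
for a constant $\Lambda$. This proves the bound in expectation, and Markov's inequality proves it with probability $0.9$. ∎

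## B Supplemental materials for Section 4

Symmetric matrices carry the Frobenius inner product. The Hessian of (2) is $H=D^\top D+\delta\operatorname{diag}(0,S)$, which is independent of $\beta$.

### B.1 Proof of Lemma 4

Fix $\beta$. A comparison of $x$ and $y$ asks for the sign of $\langle H,A\rangle-h$, where $A=(xx^\top-yy^\top)/2$ and $h=\delta\beta^\top(x''-y'')$.

**The simulator.** It maintains the span $\mathcal A$ of the matrices $A$ for which it has measured $\langle H,A\rangle$. Since $D$ is known, each such value costs one measurement of $S$. For a new query, it splits $A=A_\parallel+A_\perp$ orthogonally with $A_\parallel\in\mathcal A$, and computes
$$\hat v=\langle H,A_\parallel\rangle+\langle D^\top D,A_\perp\rangle-h .$$
If $A_\perp=0$ or $|\hat v|>\delta R\|A_\perp\|_F$, it answers with the sign of $\hat v$. Otherwise it measures $\langle H,A\rangle$, answers exactly, and adds $A$ to $\mathcal A$. After $m$ measurements, it stops with an arbitrary output.

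Suppose that $\operatorname{tr}S\le R$. Then $\hat v$ differs from $\langle H,A\rangle-h$ by at most $\delta R\|A_\perp\|_F$, so all answers are correct. The outputs can differ only if $m$ queries $(A_i,h_i)$ are measured. In that case, $H$ lies in the convex set
$$\mathcal K=\{X:\ |\langle X,A_i\rangle-h_i|\le2\delta R\rho_i\text{ for }i=1,\dots,m\},$$
where $\rho_i>0$ is the distance from $A_i$ to the span of $A_1,\dots,A_{i-1}$.

This set is determined by the sequence of answers and the positions of the measured queries. There are at most $3^N2^N$ possibilities. It suffices to prove that $\Pr(H\in\mathcal K)\le d^{O(d^2)}\delta^{m/4}$ for each fixed $\mathcal K$.

**The probability of one set.** In the Gram–Schmidt basis of $A_1,\dots,A_m$, the constraints are triangular with diagonal entries $\rho_i$. So $\mathcal K$ is a cylinder whose $m$-dimensional cross-section has volume $(4\delta R)^m$.

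Take four independent copies of $H$. By convexity, $\Pr(H\in\mathcal K)^4$ is at most the probability that their sum lies in $4\mathcal K$. Since $4k\ge d+1$, this sum is a Wishart matrix $W$ with $d+1$ degrees of freedom plus an independent matrix.

The density of $W$ is proportional to $e^{-\operatorname{tr}W/2}$ on the positive semidefinite cone [18]. The cone contains the unit ball around $I$, so the normalizing integral is at least $d^{-O(d^2)}$. The density is therefore at most $d^{O(d^2)}e^{-\|W\|_F/2}$.

In dimension $q\le d^2$, we have $\int e^{-|v|/2}dv\le(4d)^{d^2}$, because $|v|\ge\|v\|_1/d$. Thus every translate of $4\mathcal K$ contains $W$ with probability at most $d^{O(d^2)}(16\delta R)^m=d^{O(d^2)}\delta^m$. Taking fourth roots completes the proof. ∎

### B.2 Proof of Lemma 5

Discard linearly dependent measurements. After $v$ is computed, reveal $\operatorname{tr}S$. Then make further measurements until $p(p+1)/2-1$ independent functionals are known.

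The positive semidefinite matrices consistent with the transcript form the intersection $\mathcal I$ of a line with the cone. The trace is constant on $\mathcal I$. So $\mathcal I$ is a segment of length at most $2\operatorname{tr}S$, and its endpoints are singular.

Given $(D,\beta)$ and the transcript, $S$ is uniform on $\mathcal I$. Indeed, each functional is fixed given the earlier answers. By Fubini's theorem and induction, the conditional density on the remaining affine subspace stays proportional to $e^{-\operatorname{tr}S}\mathbf 1\{S\succeq0\}$.

Suppose that the event in the lemma has probability at least $1/4$. Then, with probability at least $1/8$, its conditional probability is at least $1/8$. For such a transcript, $\mathcal I$ has length at most $2R$ and $|v|\le R'$. Moreover, the affine map $S\mapsto Sv-\beta$ has norm at most $\alpha$ on at least one eighth of $\mathcal I$. It therefore has norm at most $17\alpha$ on all of $\mathcal I$.

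For $0<t\le R$, the matrix $S$ lies within distance $t$ of an endpoint with conditional probability at least $t/R$. There $\lambda_{\min}(S)\le t$, and a corresponding unit eigenvector $u(S)$ satisfies $|u(S)^\top\beta|\le17\alpha+tR'$. Hence
$$\frac t{8R}\le\Pr\big(\lambda_{\min}(S)\le t,\ |u(S)^\top\beta|\le17\alpha+tR'\big).$$

We now bound the right side under the prior. Translating the cone by $tI$ gives $\Pr(\lambda_{\min}(S)>t)=e^{-pt}$. Given $S$, the variable $u(S)^\top\beta$ is standard normal. So the right side is at most $pt(17\alpha+tR')$. Dividing by $t$ and letting $t\to0$ gives $1\le136pR\alpha$, a contradiction. ∎

### B.3 Proof of Theorem 2

Let $D'$ consist of the first $k$ columns of $D$. Call an instance of (2) *typical* if
$$\operatorname{tr}S,\quad\|S^{-1}\|_{\rm op},\quad|\beta|,\quad1/|\beta|,\quad\|D\|_{\rm op},\quad\|D'^{-1}\|_{\rm op}$$
are all at most $R=d^5$. This has probability at least $0.9$. For $S$, use $\mathbb E\operatorname{tr}S=p(p+1)/2$ and the law of $\lambda_{\min}(S)$ above. For $D'^{-1}$, use that the distance from each row of $D'$ to the span of the others is distributed as $|\mathcal N(0,1)|$. The other bounds follow from Markov's inequality and the bounded normal density.

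Consider a typical instance and a unit vector $x$. If $|x''|\ge1/(4R^2)$, then $x^\top Hx\ge\delta/(16R^5)$. Otherwise $|Dx|\ge1/(4R)$. Since $\|H\|_{\rm op}\le2R^2$, the condition number is at most $32R^7/\delta$. The minimizer satisfies $x''=S^{-1}\beta$ and $Dx=0$, so $R^{-2}\le|x^*|\le2R^4$. For large $A_0$, every typical instance thus belongs to $\mathcal Q(d,\kappa)$.

Fix the random seed of the algorithm so that the instance is typical and the algorithm succeeds with probability at least $0.45$. Let $v=\hat x''$. Success implies
$$(Sv-\beta)^\top S^{-1}(Sv-\beta)\le\varepsilon\,\beta^\top S^{-1}\beta .$$
On a typical instance, this gives $|Sv-\beta|\le\alpha:=\sqrt\varepsilon R^2$ and $|v|\le2R^2$. For large $A_0$, we have $\alpha<1/(136pR)$.

By Lemma 5, the simulator of Lemma 4 meets these two bounds, together with $\operatorname{tr}S\le R$, with probability less than $1/4$. Therefore
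$$0.2\le6^Nd^{O(d^2)}\delta^{m/4}\le6^Nd^{O(d^2)}\kappa^{-d^2/64}.$$
For large $A_0$, this gives $N=\Omega(d^2\log\kappa)$.

The remaining term follows from the counting argument of [17]. Take $f(x)=\frac12|x-x^*|^2$ with $x^*$ uniform in $\{1/2\le|x|\le1\}$. A deterministic algorithm has at most $3^N$ possible outputs. Each is a valid answer with probability at most $2\varepsilon^{d/2}$. Hence $N=\Omega(d\log(1/\varepsilon))$, and the two bounds together prove the theorem. ∎
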